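# The Memory Cost of Anytime-Constrained Equilibria

Claude

*Autonomous unpublished manuscript*

**Abstract.** Known algorithms for anytime-constrained Markov games append every player's cumulative cost to the state. With $n$ players, horizon $H$, and unit costs, this creates about $H^n$ augmented states. We study how many can be saved by letting players spend $\alpha$ times their budgets. Without any complexity assumption, we prove that subgame-perfect equilibria need $\Omega(H^{\lceil n/\alpha\rceil})$ states, and $\Omega(H^n)$ states when $\alpha<2$. Pooling budgets matches these bounds for every integer $\alpha$ and every $\alpha<2$. For memories that ignore the order of past costs, as the existing algorithms do, the optimal exponent is exactly $\lceil n/\lfloor\alpha\rfloor\rceil$ for every $\alpha$. Finally, even when incentives are dropped, a policy with polynomially many states must sometimes overspend by a factor of $\Omega(n)$.

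## 1 Introduction

An anytime constraint requires a budget to hold at every step with probability one. A policy that obeys such a constraint must generally remember something about what it has spent. McMahan and Zhu [2] handle this by adding the cumulative cost to the state. McMahan [1] extends the approach to $n$-player Markov games and uses it to compute anytime-constrained subgame-perfect equilibria (ACSPE). When costs have high precision, they are first rounded, at the price of a small budget violation.

These algorithms solve one stage game, and store one action distribution, per augmented state. Even for costs in $\{0,1\}$, there can be on the order of $H^n$ such states at each time. One might hope that a better summary of the past would do, especially if players may overspend by a large factor. This leads to our question:

> How many augmented states does an equilibrium need if each player may spend $\alpha$ times its budget?

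**Past Work.** The optimality claim in [1] rests on the NP-hardness of exact feasibility. That explains why some violation is necessary, but it does not say what a given violation should cost.

The closest lower bounds come from streaming. Wang [3] shows that deterministically estimating $n$ parallel counters over $H$ steps, each to within $H/3$, takes $H^{\Omega(n)}$ states. However, once $\alpha\ge2$, the allowed error is a whole budget, so a policy need not estimate any counter accurately. Kamath, Price, and Woodruff [4] prove a communication bound that does apply to large factors: distinguishing a maximum count of $1$ from one above $\alpha$ takes $2^{\Omega(n/\alpha)}$ states. This bound does not grow with $H$, and it is only polynomial in the size of a game with $2^n$ joint actions.

**Our Contributions.** We prove (1) a trade-off between memory and violation, (2) the optimality of the rounding scheme of [1], and (3) a lower bound that needs only feasibility. The table summarizes (1) for fixed $n$ and $\alpha$, two game states, costs in $\{0,1\}$, and a common integer budget. Constant factors are omitted.

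| Violation factor | Memory | States needed | States sufficient |
|---|---|---|---|
| $1\le\alpha<2$ | any | $H^n$ | $H^n$ |
| integer $\alpha$ | any | $H^{\lceil n/\alpha\rceil}$ | $H^{\lceil n/\alpha\rceil}$ |
| any $\alpha$ | order-insensitive | $H^{\lceil n/\lfloor\alpha\rfloor\rceil}$ | $H^{\lceil n/\lfloor\alpha\rfloor\rceil}$ |
| any $\alpha$ | any | $H^{\lceil n/\alpha\rceil}$ | $H^{\lceil n/\lfloor\alpha\rfloor\rceil}$ |

Thus overspending by 99% does not lower the exponent, while overspending by 100% halves it. We do not close the gap in the last row for non-integer $\alpha>2$.

For (2), we show that additive violation $\epsilon$ with budget $B$ requires $\Omega(HB/\epsilon)^n$ states. For (3), we give games in which every policy with violation factor $o(n)$ has superpolynomially many states. It follows that the polynomial bounds stated in [1] for growing $n$ cannot be met by any algorithm that outputs a policy table.

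The main tool for (1) is an adversary that makes the worst cost consistent with the policy's memory keep pace with a randomly shifted, moving target. It spends budget only on coordinates that tie the target exactly, and a small memory cannot produce many simultaneous ties. Tverberg's theorem gives the exact exponent for order-insensitive memories. For (2), and for $\alpha<2$, we adapt Wang's argument, which uses a fixed target. For (3), we repeat the moving-target argument in a game where the players choose who is exposed to costs.

### 1.1 Related Work

**Approximate Counting.** Labeling a memory state by the extreme counts that reach it is due to Ajtai et al. [5] and was developed for many counters by Wang [3]. Our general lower bounds use these labels. Aden-Ali et al. [6] prove lower bounds for many randomized counters at small relative error. Our treatment of order-insensitive memories borrows from Ganguly [7] and Li, Nguyen, and Woodruff [8] the idea of turning collisions into a lattice, and hence into a linear summary.

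**Memory in Games.** Chatterjee, Randour, and Raskin [9] show that exponential memory is necessary and sufficient in multi-dimensional energy games. Their objectives must be met exactly and their weights can have either sign. Our bounds hold for non-negative costs and survive large violations.

## 2 Memory

**Games.** We use the model of [1]. An $n$-player anytime-constrained Markov game $G$ has $S$ states, a finite joint action set $\mathcal A=\mathcal A_1\times\dots\times\mathcal A_n$, a horizon $H$, and a positive budget vector $B$. At step $h$, the joint action $a_h$ in state $s_h$ produces random rewards, a random cost vector $c_h$, and a random next state. We write $|G|$ for the size of the tables describing $G$. A scalar budget or bound applies to every coordinate.

A joint policy maps each history $\tau=(s_1,a_1,c_1,\dots,s_h)$ to a distribution on $\mathcal A$. Under a deviation $(\pi_i',\pi_{-i})$, player $i$ follows $\pi_i'$, and the other players independently follow their joint marginal under $\pi$.

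**Assumption 1 (Costs).** Cost distributions are non-negative and finitely supported.

Cumulative costs therefore peak at the end of play. We call a policy *$B'$-feasible from $\tau$* if, when play continues from $\tau$, it has $\sum_{h=1}^Hc_h\le B'$ with probability one. We omit $\tau$ when it is the initial history. The game is *feasible* if it has a $B$-feasible policy.

**Definition 1 (Approximate Equilibria).** Let $G$ be feasible and let $B'\ge B$. A policy $\pi$ is a *$B'$-ACSPE* if, at every history $\tau$ that some $B$-feasible policy realizes with positive probability,

1. $\pi$ is $B'$-feasible from $\tau$, and
2. no player can raise its expected remaining reward by a deviation that is $B$-feasible from $\tau$.

Taking $B'=\alpha B$ or $B'=B+\epsilon$ gives the relative and additive notions of [1]. This is a coarse correlated notion, so our lower bounds also cover its correlated and Nash refinements.

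**Definition 2 (Width).** An *augmented policy* has a finite set $Q_h$ of memory states for each time $h$. It starts from a fixed $q_1$, draws $a_h\sim\pi_h(q_h)$, and on every history updates
$$q_{h+1}=\phi_h(q_h,a_h,c_h,s_{h+1}).$$
The memory state $q_h$ determines the game state $s_h$. The policy's *width* is $\max_h|Q_h|$. The policy is *order-insensitive* if $q_h$ depends only on $h$, $s_h$, and the multiset $\{c_1,\dots,c_{h-1}\}$.

The update rules are arbitrary, and the policy knows the time for free. The policies of [1] remember the game state and the exact or rounded cumulative cost, so they are order-insensitive. Width bounds from below the size of a policy table, and hence the time needed to write one. It does not bound the size of a program that computes actions on demand.

## 3 Pooling

We begin with the upper bound. Split the players into groups of at most $g$, and let each group share one budget equal to $g$ individual budgets. Every trajectory that respects the original budgets respects the shared ones. Conversely, no player can take more than its group's budget. Such aggregated constraints are classical in integer programming [10]. Combining them with the backward induction of [1] gives the following.

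**Theorem 1 (Pooling).** Let $G$ be feasible, let $g\ge1$ be an integer, and let $\eta>0$. Then $G$ has an order-insensitive $(g+\eta)B$-ACSPE of width at most
$$S\,(gH/\eta+2)^{\lceil n/g\rceil}.$$
If the costs are integers and $B$ is a common integer budget, then $G$ has an order-insensitive $gB$-ACSPE of width at most $S\,(gB+2)^{\lceil n/g\rceil}$.

The case $g=1$ is the rounding scheme of [1]. The remaining sections show how little room there is to improve on pooling.

## 4 Monitors

Our first hard game asks only when to stop.

**Definition 3 (Stopping Game).** Fix an integer $M\ge1$ and a common budget $B\ge M$. There are two states, *on* and *off*, and play starts at *on*. Each player chooses *continue* or *stop*, but only player 1's choice has an effect. If player 1 continues at *on*, the state remains *on*, and every player earns $1$ and pays an independent uniform cost from $\{0,\dots,M\}$. Otherwise, rewards and costs are zero, and the state is *off* from then on.

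An equilibrium must be willing to continue while every budget has room, and it must stop before any relaxed budget is at risk. We isolate this task as an automaton problem. A *word* is a sequence of letters from $\{0,\dots,M\}^n$, and its *sum* is the vector sum of its letters.

**Definition 4 (Monitor).** Consider a deterministic automaton with layers $0,\dots,T$, one initial state, and partially defined transitions from each layer to the next. It *accepts* a word of length at most $T$ if its run on that word is defined. For integers $0\le b\le b'$, it is a *$(b,b')$-monitor of length $T$* if

1. it accepts every word of length at most $T$ whose sum is at most $b$, and
2. every word it accepts has sum at most $b'$.

Its width is the size of its largest layer. We call a word *light* if its sum is at most $b$.

**Lemma 1 (Reduction).** A $B'$-ACSPE of width $W$ for the stopping game yields a $(\lfloor B\rfloor-M,\lfloor B'\rfloor-M)$-monitor of length $H-1$ and width at most $W$.

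**Remark 1 (Incentives).** The reduction needs the incentive condition only at histories that the policy itself realizes. It also tolerates any incentive error smaller than $1$.

## 5 Trade-off

**Labels.** For a reachable monitor state $q$, let $u_j(q)$ and $l_j(q)$ be the largest and smallest $j$th coordinates among the sums of words reaching $q$. If the letter $c$ leads from $q$ to $q'$, then
$$u(q)+c\le u(q')\le b'. \tag{UP}$$

A monitor of width $W$ has at most $W$ labels in each layer. Consequently, a random point rarely agrees with any label in many coordinates.

**Lemma 2 (Ties).** Let $Y$ be a non-empty set of at most $W$ integer vectors of a common dimension at most $n$. Let $\theta$ have independent coordinates, each uniform on $L\ge2$ consecutive integers, and let $K=\max_{y\in Y}|\{j:y_j=\theta_j\}|$. Then $\mathbb E[L^K]\le2^nW$.

**Moving Targets.** Our adversary tries to keep $u_j\ge\theta_j+t$ at every time $t$. If the inequality is strict, it survives the next step at no cost. The adversary therefore charges player $j$ only at an exact tie, and it abandons $j$ once $j$'s budget is exhausted.

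> **Algorithm 1 (Moving Target)**
>
> 1. Draw $\theta$ uniformly from $\{-L+1,\dots,0\}^n$. Set $x\gets0$, and let $q$ be the initial state.
> 2. For $t=0,\dots,b'+L-1$:
>    - Set $c_j\gets1$ if $x_j<b$ and $u_j(q)=\theta_j+t$, and $c_j\gets0$ otherwise.
>    - Feed $c$ to the monitor, update $q$, and set $x\gets x+c$.

The target eventually passes $b'$, which the labels cannot do. Hence all $n$ budgets must be exhausted within $b'+L$ steps. When $b'\approx\alpha b$ and $L$ is a small fraction of $b$, this takes about $n/\alpha$ ties per step. Lemma 2 converts these ties into width.

**Lemma 3 (Moving Target).** Let $k\ge1$ and $L\ge2$ be integers. Every $(b,b')$-monitor of length at least $b'+L$ has width
$$W\ \ge\ 2^{-n}\left(\frac{nb}{b'+L}-k+1\right)L^k.$$

**Fixed Targets.** Below a factor of two, more is true. We fix $\theta$ and charge any player $j$ with $l_j<\theta_j$. The lower labels stay below $\theta$, so the monitor cannot rule out that little has been spent. The charging must therefore run out, which forces $l$ to equal $\theta$. This is a variant of the potential argument in [3].

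**Lemma 4 (Fixed Target).** Consider a $(b,b+\Delta)$-monitor of width $W$, where $\Delta\ge1$ and $L:=b-\Delta-M+1\ge1$.

1. If its length is at least $2\lceil b/M\rceil+2n\Delta$, then $W\ge L^n/2$.
2. If $M\ge\Delta$ and its length is at least $2\lceil b/M\rceil+2\Delta$, then $W\ge(L/4)^n/2$.

Together, the two adversaries give our main lower bound.

**Theorem 2 (Trade-off).** Fix $n\ge1$ and $\alpha\ge1$. Consider the stopping game with $M=1$, integer budget $B$, and $H=5n\lfloor\alpha\rfloor B$. As $B\to\infty$, every $\alpha B$-ACSPE has width $\Omega(H^{\lceil n/\alpha\rceil})$. If $\alpha<2$, it has width $\Omega(H^n)$. The implied constants depend only on $n$ and $\alpha$.

Theorem 1 matches this whenever $\alpha<2$ or $\alpha$ is an integer. Read in the other direction, for $1\le m\le n$, width $O(H^m)$ achieves the factor $\lceil n/m\rceil$, while any factor below $n/m$ requires width $\Omega(H^{m+1})$.

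For small additive violation, the second part of Lemma 4 gives the joint dependence on $H$, $B$, and $\epsilon$.

**Theorem 3 (Rounding).** Suppose $0<\epsilon\le c^{\max}$ and $4c^{\max}\le B\le Hc^{\max}/8$. For every $n$, there is a feasible two-state game with horizon $H$, common budget $B$, and independent costs in $[0,c^{\max}]$, in which every $(B+\epsilon)$-ACSPE has width at least
$$\frac12\left(\frac{HB}{256\,\epsilon}\right)^n.$$

Rounding to multiples of $\epsilon/H$ gives width at most $2(HB/\epsilon+2)^n$ in these games. The grid chosen in [1] is thus optimal up to a constant factor per player.

## 6 Order

For non-integer $\alpha>2$, pooling leaves the fractional part of $\alpha$ unused. We now show that no order-insensitive memory can use it.

If such a memory confuses two cost totals, it also confuses their later translates. A small memory is therefore blind to a large subspace of cost vectors. The next lemma shows that every such subspace hides a large violation.

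**Lemma 5 (Linear Summaries).** Let $g\ge1$ and $m\ge0$ be integers with $n\ge gm+1$. Let $V\subseteq\mathbb R^n$ be a subspace of codimension at most $m$. Then there are $p\in[0,1]^n$ and $p'\ge0$ with $p-p'\in V$ and $\max_jp'_j=g+1$.

We then steer the true cost along the direction $p'$. At each step, the memory is also consistent with a cost along $p$ that is within budget, so the policy remains willing to continue.

**Theorem 4 (Exact Exponent).** In the games of Theorem 2, the minimum width of an order-insensitive $\alpha B$-ACSPE is $\Theta(H^{\lceil n/\lfloor\alpha\rfloor\rceil})$, for every fixed $n\ge1$ and $\alpha\ge1$.

## 7 Feasibility

In the stopping game, memory is forced by incentives, since stopping at once is always feasible. One might hope to avoid the lower bound by weakening the solution concept. Our second game shows that this saves at most a constant factor in the exponent.

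**Definition 5 (Crew Game).** Fix integers $k\ge1$, $n\ge12k$, and $L\ge2$, and let $D=2L$. Number the steps $0,\dots,nD$, so that $H=nD+1$. The common budget is $B=(2k+1)D$, and the rewards are arbitrary.

- A state is a pair $(E,J)$. The *crew* $E\subseteq[n]$ has $\lceil n/2\rceil$ members, and $J\subseteq E$ has at most $k$. The initial state has $J=\varnothing$.
- In state $(E,J)$, each player in $J$ pays $1$ and all others pay $0$.
- Each player either volunteers or declines. If the step is divisible by $D$ and exactly $\lceil n/2\rceil$ players volunteer, they become the next crew. Otherwise the crew is unchanged.
- The next set $J$ is uniform among the subsets of the next crew of size at most $k$.

The players stay within budget if those who have paid least always volunteer. A policy with little memory cannot tell who they are.

**Theorem 5 (Feasibility).** The crew game is feasible. If $1\le\alpha\le n/(12k)$, then every $\alpha B$-feasible augmented policy has width at least $L^k/2^{n+1}$.

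**Corollary 1 (Polynomial Width).** For $1\le\alpha\le n/24$, there are feasible games of size $|G|=2^{\Theta(n)}$, with two actions per player and deterministic costs in $\{0,1\}$, in which every $\alpha B$-feasible augmented policy has width $|G|^{\Omega(n/\alpha)}$.

Polynomial width therefore forces $\alpha=\Omega(n)$. Conversely, for every constant $m$, Theorem 1 achieves the factor $\lceil n/m\rceil+1$ with polynomial width.

**Remark 2 (Many Players).** The FPT theorem of [1] asserts polynomial time and space for constant cost precision and arbitrary $n$. Its approximation corollaries assert time $\mathrm{poly}(|G|,1/\epsilon^n)$. The bounds derived in those proofs contain a factor of $H^n$, which need not be polynomial when $n$ grows. The games of Corollary 1 satisfy the hypotheses of all three statements with $\epsilon=1/2$. Hence no algorithm that lists an augmented policy state by state can attain the stated bounds. This does not affect the case of constant $n$.

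## 8 Conclusion

We proved unconditional limits on state augmentation for anytime-constrained games. For small violations, the rounding scheme of [1] has optimal size up to a constant factor per player. For larger violations, pooling budgets gives the optimal exponent below a factor of two and at every integer factor. Among order-insensitive memories, it does so at every factor.

It remains open whether a memory that depends on the order of costs can beat pooling at a non-integer factor above two. The first open case is $n=5$ and $5/2\le\alpha<3$, where the optimal width lies between $\Omega(H^2)$ and $O(H^3)$.

## A Proofs for Section 3

We need equilibria of action-constrained matrix games. Their existence is stated in [1]. We include a proof using the duality method of [11].

**Claim 1.** Let $\varnothing\ne X\subseteq\mathcal A$, and let $U_i:X\to\mathbb R$ for each player $i$. There is a distribution $\sigma$ on $X$ such that
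$$\mathbb E_{a\sim\sigma}U_i(a_i',a_{-i})\le\mathbb E_{a\sim\sigma}U_i(a)$$
whenever $(a_i',a_{-i})\in X$ for all $a$ in the support of $\sigma$.

*Proof.* Shift the utilities to be non-negative on $X$, and extend them by zero outside $X$. We obtain the inequality for all pairs $(i,a_i')$. By the minimax theorem and continuity, it suffices to show that, for all strictly positive weights $y_i(a_i')$, some $\sigma$ on $X$ satisfies the corresponding weighted sum of the inequalities.

Take $\sigma(a)$ proportional to $\prod_jy_j(a_j)$ on $X$. Conditional on $a_{-i}$, the action $a_i$ has probability proportional to $y_i$ on the set $X(a_{-i})=\{a_i':(a_i',a_{-i})\in X\}$. Therefore
$$\sum_{a_i'}y_i(a_i')U_i(a_i',a_{-i})=y_i\big(X(a_{-i})\big)\,\mathbb E[U_i\mid a_{-i}]\le y_i(\mathcal A_i)\,\mathbb E[U_i\mid a_{-i}].$$
Take expectations and sum over $i$. ∎

### A.1 Proof of Theorem 1

**Counters.** Partition the players into $\lceil n/g\rceil$ groups $\Gamma$ of size at most $g$. For the first statement, define
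$$\psi_\Gamma(c)=\Big\lfloor\frac H\eta\sum_{i\in\Gamma}\frac{c_i}{B_i}\Big\rfloor,\qquad Z=\lfloor gH/\eta\rfloor,\qquad B'=(g+\eta)B.$$
For the second, define $\psi_\Gamma(c)=\sum_{i\in\Gamma}c_i$ and $Z=B'=gB$.

The memory is $(s,z)$, where $z_\Gamma$ is the sum of the past values of $\psi_\Gamma$, capped at $Z+1$. It is order-insensitive and has the claimed width. At the end of play,
$$\sum_hc_h\le B\ \Longrightarrow\ z\le Z\ \Longrightarrow\ \sum_hc_h\le B'. \tag{1}$$
For the first statement, the second implication holds because each of the $H$ roundings loses less than one unit.

**Safe states.** Call a memory state at time $H+1$ *safe* if $z\le Z$. For $h\le H$, let $X_h(s,z)$ be the set of joint actions whose possible successors are all safe. Call $(s,z)$ safe at time $h$ if this set is non-empty.

Suppose a policy is $B$-feasible from a history. It is then $B$-feasible from every one-step extension that it realizes. By (1) and backward induction, the memory state of that history is safe, and the policy uses only actions in $X_h(s,z)$ there.

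**The policy.** Define $\pi$ backward in time. At a safe state, apply Claim 1 to $X_h(s,z)$, where $U_i(a)$ is the expected immediate reward plus the expected continuation value under $\pi$. Play arbitrarily at unsafe states.

Every history in Definition 1 has a safe memory state, and $\pi$ leads from safe states to safe states. Condition 1 follows from (1).

Now let $\rho=(\pi_i',\pi_{-i})$ be $B$-feasible from $\tau$. Its actions at $\tau$ lie in $X_h(s,z)$. By backward induction, its continuation values for player $i$ are at most those of $\pi$. Its value at $\tau$ is thus at most $\mathbb E_{a\sim\rho(\tau)}U_i(a)$. Claim 1 applies to every action in the support of $\pi_i'(\tau)$, so this is at most the value of $\pi$. This proves condition 2. ∎

## B Proofs for Section 4

Fix an augmented $B'$-ACSPE $\pi$ for the stopping game. Call a memory state *live* if its game state is *on* and player 1 continues there with positive probability.

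**Observation 1.** Suppose player 1 has continued for the first $t\le H-1$ steps, and the cumulative cost is at most $B-M$. Then the current memory state is live.

*Proof.* Call this history $\tau$. Consider the policy that replays the actions of $\tau$ at proper prefixes of $\tau$ and stops everywhere else. It is $B$-feasible and realizes $\tau$, so Definition 1 applies at $\tau$. The deviation in which player 1 continues once and then stops is $B$-feasible from $\tau$ and earns $1$. If the memory state were not live, $\pi$ would earn $0$. ∎

### B.1 Proof of Lemma 1

Let layer $t$ consist of the live memory states at time $t+1$. The initial state is live by Observation 1. For each live $q$, fix a joint action $a(q)$ in the support of $\pi$ in which player 1 continues. On letter $c$, move to $\phi_{t+1}(q,a(q),c,\textit{on})$ if that state is live, and leave the transition undefined otherwise.

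By Observation 1, every word with sum at most $\lfloor B\rfloor-M$ is accepted. Conversely, an accepted word with sum $x$ describes a history that $\pi$ realizes and that ends at a live state. With positive probability, play continues and every player then pays $M$. Hence $x+M\le B'$. ∎

## C Proofs for Section 5

### C.1 Proof of Lemma 2

We have
$$L^K\le\sum_{y\in Y}\prod_jL^{\mathbf 1[y_j=\theta_j]}.$$
For each $y$, the factors are independent, and each has expectation at most $1+(L-1)/L\le2$. ∎

### C.2 Proof of Lemma 3

Run Algorithm 1, and let $T=b'+L$. The word it builds is always light, so every transition is defined. Let $q_t$ be the state after $t$ letters, and call $j$ *active* while $x_j<b$.

We claim that every coordinate active at time $t$ satisfies $u_j(q_t)\ge\theta_j+t$. This holds at $t=0$, since $u(q_0)=0\ge\theta$. Suppose $j$ is active at time $t+1$, and hence also at time $t$. If $u_j(q_t)>\theta_j+t$, the claim follows from integrality and (UP). Otherwise $c_j=1$, and it follows from (UP).

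At time $T$, we have $\theta_j+T\ge b'+1>u_j(q_T)$, so no coordinate is active. The algorithm has therefore made exactly $nb$ unit charges.

Let $K_t$ be the variable of Lemma 2 for the set
$$Y_t=\{u(q)-t\mathbf 1:q\text{ is reachable in layer }t\}.$$
This set does not depend on $\theta$. At most $K_t$ charges are made at step $t$.

Every integer $K$ satisfies $K\le k-1+L^{K-k}$. This is immediate for $K<k$, and for $K=k+r$ with $r\ge0$ it says $r+1\le L^r$. Taking expectations gives
$$nb\le\sum_{t<T}\mathbb E[K_t]\le T\left(k-1+\frac{2^nW}{L^k}\right).$$
Rearranging proves the lemma. ∎

### C.3 Proof of Lemma 4

Let $r=\lceil b/M\rceil$. Let $T=2n\Delta$ in part 1 and $T=2\Delta$ in part 2. The monitor has length at least $2r+T$. We consider only states in layers at most $r+T$.

**Comparing words.** Suppose a light word with sum $x$ and another word with sum $x'$ reach the same state. For any $j$, extend the first word by at most $r$ letters with total $(b-x_j)e_j$. The result is light, so the same extension of the second word is accepted. Thus $x'_j+b-x_j\le b+\Delta$, which gives
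$$x'\le x+\Delta. \tag{2}$$

**Anchored states.** Fix $\theta\in\{0,\dots,L-1\}^n$. Call $q$ *anchored* if, for each $j$, some light word reaching $q$ has a sum whose $j$th coordinate is at most $\theta_j$. By (2), every word reaching an anchored state has sum at most
$$\theta+\Delta\le b-M. \tag{3}$$

Suppose $q$ is anchored and the letter $c$ satisfies $c\le\theta-l(q)$. Then the successor of $q$ under $c$ is defined and anchored. Indeed, append $c$ to a word attaining $l_j(q)$. The result is light by (3), and the $j$th coordinate of its sum is $l_j(q)+c_j\le\theta_j$.

**The adversary.** Begin with a word of length $r$ and sum $\theta$. It reaches an anchored state $q_r$. For $t=r,\dots,r+T-1$, let
$$d^t=\theta-l(q_t)\ge0,$$
and feed the letter with coordinates $c^t_j=\min\{M,d_j^t\}$. Every state visited is anchored. Applying (3) to the final word gives
$$\sum_t\|c^t\|_1\le n\Delta. \tag{4}$$

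**Part 1.** By (4), at least $T/2$ steps have $c^t=0$, and at those steps $\theta=l(q_t)$. For each $t$, at most $W$ vectors $\theta$ are lower labels of states in layer $t$. Counting pairs $(\theta,t)$ gives $L^nT/2\le WT$.

**Part 2.** The current word has sum at least $\theta$, and all words reaching $q_t$ are light. By (2), $d^t\le\Delta\le M$, so $c^t=d^t$. By (4), at least $T/2$ steps have $\|d^t\|_1\le n$. There are $\binom{2n}{n}\le4^n$ non-negative integer vectors of $\ell_1$-norm at most $n$. Counting pairs $(\theta,t)$ gives $L^nT/2\le4^nWT$. ∎

### C.4 Proof of Theorem 2

By Lemma 1, an equilibrium of width $W$ yields a $(B-1,\lfloor\alpha B\rfloor-1)$-monitor of length $H-1$.

Let $k=\lceil n/\alpha\rceil$. Since $n/\alpha>k-1$, we can fix $\eta\in(0,1)$ with $n/(\alpha+\eta)>k-1$. Apply Lemma 3 with $L=\lfloor\eta B\rfloor$. Its length condition holds because $b'+L\le(\lfloor\alpha\rfloor+2)B-1\le H-1$. As $B\to\infty$, the factor in parentheses tends to $n/(\alpha+\eta)-k+1>0$. Hence $W=\Omega(B^k)=\Omega(H^k)$.

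If $\alpha<2$, apply part 1 of Lemma 4 with $b=B-1$ and $\Delta=\lfloor\alpha B\rfloor-B+1$. Then $L=b-\Delta\ge(2-\alpha)B-2$, which is positive for large $B$. The required length is at most $(2n+2)(B-1)\le H-1$. Hence $W\ge L^n/2=\Omega(H^n)$. ∎

### C.5 Proof of Theorem 3

The hypotheses imply $H\ge32$. Set
$$\Delta=\lfloor H/8\rfloor,\qquad\gamma=\epsilon/\Delta,\qquad M=\lfloor c^{\max}/\gamma\rfloor,\qquad\beta=B/\gamma.$$
Then $\Delta\ge H/16$, $M\ge\Delta$, and $c^{\max}/(2\gamma)\le M\le\beta/4$.

Use the stopping game with parameter $M$ and with all costs multiplied by $\gamma$. In units of $\gamma$, its budget is $\beta$ and its relaxed budget is $\beta+\Delta$. Lemma 1 gives a $(b,b+\Delta)$-monitor with $b=\lfloor\beta\rfloor-M$.

We have $\lceil b/M\rceil\le\beta/M\le2B/c^{\max}\le H/4$. Thus $2\lceil b/M\rceil+2\Delta\le3H/4\le H-1$. Also,
$$L=b-\Delta-M+1\ge\beta-3M\ge\frac\beta4\ge\frac{HB}{64\epsilon}.$$
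Part 2 of Lemma 4 completes the proof. ∎

## D Proofs for Section 6

### D.1 Proof of Lemma 5

We use Tverberg's theorem [12]: any list of at least $(r-1)(d+1)+1$ points in $\mathbb R^d$ can be partitioned into $r$ parts whose convex hulls share a point.

If $V$ contains a non-zero, non-negative vector, take a suitable multiple of it as $p'$, and let $p=0$.

Otherwise, let $v_j$ be the image of $e_j$ in $\mathbb R^n/V$. The origin is not in the convex hull of the $v_j$, so some linear functional $f$ is positive on all of them. The points $v_j/f(v_j)$ lie in an affine space of dimension at most $m-1$. Since $n\ge gm+1$, Tverberg's theorem partitions them into $g+1$ parts whose convex hulls share a point.

The corresponding convex combinations give non-zero vectors $p^0,\dots,p^g\ge0$ with disjoint supports and the same image in $\mathbb R^n/V$. Scale them together so that their largest entry is $g+1$. Let $p'$ be a vector containing that entry, and let $p$ be the average of the $g+1$ vectors. Then $p-p'\in V$, and disjointness gives $p\le1$. ∎

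### D.2 Proof of Theorem 4

The upper bound is Theorem 1. For the lower bound, let $g=\lfloor\alpha\rfloor$ and $m=\lceil n/g\rceil-1$, so that $n\ge gm+1$. Fix $\eta>0$ with $(g+1)(1-(2n+1)\eta)>\alpha$, and set
$$L=\lfloor\eta B\rfloor,\qquad R=B-2-(2n+1)L.$$
For large $B$, we have $L\ge1$ and $(g+1)R>\alpha B$. Suppose, for contradiction, that an order-insensitive $\alpha B$-ACSPE $\pi$ has width less than $(L+1)^{m+1}$.

For $x\in\mathbb Z_{\ge0}^n$ with $\|x\|_1\le t\le H-1$, let $\kappa_t(x)$ be the memory after player 1 continues for $t$ steps, of which $x_j$ have cost $e_j$ for each $j$ and the rest have cost $0$. Order-insensitivity makes this well defined. Since the update rule is deterministic, for every integer vector $y\ge0$ with $t+\|y\|_1\le t'\le H-1$,
$$\kappa_t(x)=\kappa_t(x')\ \Longrightarrow\ \kappa_{t'}(x+y)=\kappa_{t'}(x'+y). \tag{5}$$

**Collisions.** Let $I\subseteq[n]$ have size $m+1$. By pigeonhole, there are distinct $x,x'\in\{0,\dots,L\}^n$, both supported on $I$, with $\kappa_{nL}(x)=\kappa_{nL}(x')$. Let $z_I=x-x'$, and let $V$ be the span of all the $z_I$.

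The codimension of $V$ is at most $m$. Otherwise, some $m+1$ unit vectors would be independent modulo $V$, contradicting the existence of the corresponding $z_I$. Choose a basis $z_1,\dots,z_d$ of $V$ from among the $z_I$. Then $d\le n$ and $\|z_i\|_\infty\le L$.

Let $t_1=n(g+2)B$. For $t_1\le t\le H-1$ and every integer vector $y$ with $L\le y\le(g+1)B$,
$$\kappa_t(y)=\kappa_t(y\pm z_i). \tag{6}$$
To see this, write $z_i=x-x'$ as above, and apply (5) with the increment $y-x$ or $y-x'$. Both increments are non-negative and have $\ell_1$-norm at most $n(g+1)B\le t-nL$.

**A violating path.** Take $p,p'$ from Lemma 5, and let $y^0=(n+1)L\mathbf 1$. We define a path of cumulative costs. It first moves from $0$ to $y^0$ by unit steps and waits there until time $t_1$. It then follows $y^0+\lceil\lambda Rp'\rceil$ as $\lambda$ increases from $0$ to $1$, raising one coordinate by one at each step.

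The path ends by time $t_1+n(g+1)R\le H-1$. Its last point has a coordinate of at least $(g+1)R>\alpha B$. It suffices to show that every memory state on the path is live. Then $\pi$ follows the path with positive probability, contradicting $\alpha B$-feasibility.

**Liveness.** Up to time $t_1$, the cost is at most $y^0\le B-1$, so Observation 1 applies. A point visited at a later time $t$ has the form
$$y=y^0+\lambda Rp'+\xi,\qquad\xi\in[0,1]^n.$$
Let $v=\lambda R(p-p')\in V$, and write $v=\sum_iw_iz_i$. Both $y$ and $y+v$ lie between $y^0$ and $y^0+(g+1)R+1$.

Consider the integer vectors $y+\sum_i\lfloor\mu w_i\rfloor z_i$ as $\mu$ increases from $0$ to $1$, changing one coefficient by one at a time. Each is within $\ell_\infty$-distance $nL$ of the segment from $y$ to $y+v$. Each therefore lies between $L$ and $(2n+1)L+(g+1)R+1\le(g+1)B$. By (6), they all have the same value of $\kappa_t$.

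The last of these vectors, $y'$, satisfies
$$y'\le y^0+\lambda Rp+\xi+nL\le(2n+1)L+R+1=B-1.$$
By Observation 1, $\kappa_t(y)=\kappa_t(y')$ is live. This gives the contradiction, so the width is at least $(L+1)^{m+1}=\Omega(H^{\lceil n/g\rceil})$. ∎

## E Proofs for Section 7

### E.1 Proof of Theorem 5

A player's *load* at step $t$ is its total cost over steps $0,\dots,t$. The load is known before the action at step $t$, because costs are determined by the state. For $r=0,\dots,n-1$, call the steps $rD+1,\dots,(r+1)D$ a *shift*. The crew is constant during a shift.

**A feasible policy.** Before each shift, let the $\lceil n/2\rceil$ least-loaded players volunteer. The total load never exceeds $knD$. For each volunteer, more than $n/2$ players have a load at least as large, so the volunteer's load is at most $2kD$. After the shift it is at most $(2k+1)D=B$. The other players pay nothing during the shift.

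**Labels.** Suppose an $\alpha B$-feasible policy has width $W<L^k/2^{n+1}$. Fix one supported action at each time and memory state. The resulting deterministic policy is still $\alpha B$-feasible.

For a memory state $q$ that this policy can reach at a given step, let $u_j(q)$ be the largest load of player $j$ over the histories that reach it at that step. These histories share their current game state, action, and cost. They can therefore all be extended by the same next state $(E,J)$, and they then reach the same memory state $q'$. Thus
$$u(q')\ge u(q)+\mathbf 1_J. \tag{7}$$

**One shift.** Start from any reachable $q$ at step $rD$. The policy's action determines the crew $E$ for the shift. For $j\in E$, draw $\theta_j$ independently and uniformly from $\{u_j(q)-L+1,\dots,u_j(q)\}$.

For $0\le t<D$, let $K_t$ be the maximum, over memory states $q'$ reachable at step $rD+t$, of the number of $j\in E$ with $u_j(q')=\theta_j+t$. By Lemma 2, Markov's inequality, and a union bound,
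$$\Pr[K_t>k\text{ for some }t<D]\le2L\cdot\frac{2^nW}{L^{k+1}}<1.$$
Fix $\theta$ for which every $K_t\le k$.

At step $rD+t$, let $J$ be the set of $j\in E$ whose current label equals $\theta_j+t$. Since $|J|\le k$, the next state is $(E,J)$ with positive probability. Follow this transition. By (7), integrality, and induction, $u_j\ge\theta_j+t$ holds at step $rD+t$ for all $j\in E$ and $t\le D$. Over the shift, every crew member's label therefore rises by at least $D-L+1>L$, and no label falls.

**All shifts.** Repeat this for each of the $n$ shifts. We arrive at a reachable memory state with $\sum_ju_j>n\cdot(n/2)\cdot L$. Hence the policy realizes a history in which some player's load exceeds $nL/2$. This contradicts
$$\alpha B\le\frac n{12k}\,(2k+1)\,2L\le\frac{nL}2.\qquad∎$$

### E.2 Proof of Corollary 1

Take $k=\lfloor n/(12\alpha)\rfloor\ge2$, $L=2^n$, and zero rewards. The crew game has at most $3^n$ states, $2^n$ joint actions, and horizon $n2^{n+1}+1$. Thus $|G|=2^{\Theta(n)}$. Theorem 5 gives width at least $2^{n(k-1)-1}=|G|^{\Omega(n/\alpha)}$. ∎
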